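# Group Features Outlive the Isolated Eigenvalues of the Conjugate Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the classes of a zero-mean Gaussian mixture remain recoverable from the hidden layers of a deep random network of finite width. The layers are normalized, and the width $d$ is at least a large constant multiple of the sample size $n$. Let $\alpha_\ell$ be the factor by which the first $\ell$ layers contract small correlations. If $d\alpha_\ell^2\gg\sqrt n$, almost all labels can be recovered from layer $\ell$ in polynomial time. If $d\alpha_\ell^2\ll\sqrt n$, no method predicts a label better than guessing, even when given all the other labels. This locates the critical depth up to a bounded number of layers. The isolated eigenvectors of the conjugate kernel become non-informative much earlier, as soon as $d\alpha_\ell^2\ll n$. The classes therefore survive for order $\log n$ layers in which no isolated eigenvector reveals them. For two symmetric classes and $d\gg n^2$, we also find the exact constant of the transition.

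## 1. Introduction

Randomly weighted neural networks are the starting point of training, and it is a basic question how much structure in the data reaches their deep layers. Mean-field theory gives one answer: at infinite width, correlations between inputs relax on a characteristic depth scale (Poole et al., 2016; Schoenholz et al., 2017). Random matrix theory gives another, through the spectrum of the Conjugate Kernel (CK). When the width is proportional to the sample size, Fan & Wang (2020) found its limiting spectrum, and Wang et al. (2024) followed spiked eigenvalues through a fixed number of layers. Isolated eigenvalues created by the nonlinearity were studied by Benigni & Péché (2022) and Cranston et al. (2026).

Our starting point is the work of Li et al. (2025) on mixtures whose classes differ only in covariance. They showed that the CK of an infinitely wide network of fixed depth can have isolated eigenvalues whose eigenvectors reveal the classes, even if the input has no spike. They used these eigenvectors to describe how group features evolve through the layers. At finite width, however, every layer adds noise, and the features must eventually be lost. Eigenvector calculations cannot say when this happens, because they concern only one way of reading a layer.

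Loss of memory in finite networks has also been studied as a mixing problem. Avelin & Karlsson (2022) observed a cutoff in depth numerically, and Avelin (2026) proved cutoff results for the trajectory of one input. Joudaki et al. (2023) studied the chain of Gram matrices under batch normalization. These works do not give thresholds for recovering classes.

In this paper, we find the depth at which the classes are lost to every method, for widths down to a constant multiple of $n$. It exceeds the depth at which informative isolated eigenvalues disappear by order $\log n$ layers. In between, the classes are stored in the variances of the kernel entries.

The main technical result is that the second derivative of any bounded statistic of a deep layer, averaged over the weights and taken with respect to the first-layer kernel, decays at the squared mean-field rate. A coupling argument loses a factor $1+O(\sqrt{n/d})$ per layer, which at linear width accumulates to a power of $n$. We avoid this loss by treating quadratic statistics explicitly and showing that the remainder decays strictly faster.

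Several other ingredients have precedents. The power of quadratic kernels to separate covariances is due to Couillet & Benaych-Georges (2016) and Kammoun & Couillet (2023). Entrywise transformation before taking eigenvectors appears in Lesieur et al. (2015) and Perry et al. (2018). We use Grothendieck's inequality as in Guédon & Vershynin (2016), second moments as in Banks et al. (2018), and Gaussian approximations of Wishart matrices in the spirit of Bubeck & Ganguly (2018) and Mikulincer (2022).

**Notations**: We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the root sum of squares of a matrix or tensor. For a matrix $M$, its off-diagonal part is $M_o$, its entrywise square is $M^{\circ2}$, its largest absolute entry is $\|M\|_{\max}$, and its largest row norm is $\|M\|_{\rm row}$. We also set
$$\|M\|_\square=\max\{u^{\mathsf T}Mw:\ u,w\in\{\pm n^{-1/2}\}^n\}\le\|M\|,\qquad \mathcal N(M)_{ik}=\frac{M_{ik}}{\sqrt{M_{ii}M_{kk}}}.$$
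The variable $\xi$ is standard normal. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The constants $c,C$ may change between lines and do not depend on $n,d,\ell$. All bounds are for large $n$.

## 2. Preliminaries

Let $y_1,\dots,y_n\in\{1,\dots,q\}$ be independent labels with fixed probabilities $\mathbb P(y_i=a)=c_a>0$, where $q\ge2$. Given the labels, the inputs $x_i\sim N(0,p^{-1}C_{y_i})$ in $\mathbb R^p$ are independent. Let $X_0$ have columns $x_i/\|x_i\|$, and define
$$Z_\ell=W_\ell X_{\ell-1}\in\mathbb R^{d\times n},\qquad X_\ell=\sigma_\ell(Z_\ell)\ \text{ with each column rescaled to unit norm}.$$
A zero column is replaced by a fixed unit vector. The finite-width CK is $K_\ell=X_\ell^{\mathsf T}X_\ell$. Given $K_{\ell-1}$, the rows of $Z_\ell$ are independent $N(0,K_{\ell-1})$ vectors, so the kernels form a Markov chain.

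**Assumption 2.1.** We have $p/n\to c_0\in(0,\infty)$. For a constant $B$ and all $a\ne b$,
$$\operatorname{tr}C_a=p,\qquad \|C_a\|\le B,\qquad \|C_a-C_b\|_F^2\ge p/B .$$

The trace condition only fixes a scale, since the inputs are normalized. The covariances may be singular.

**Assumption 2.2.** The weights are independent standard normal variables, independent of the data. Moreover $\Gamma n\le d\le n^A$ and $1\le\ell\le A\log n$. Here $A$ is any fixed constant, and $\Gamma$ is a sufficiently large constant determined by $B$, $c_0$ and the activations.

**Assumption 2.3.** The activations $\sigma_\ell$ belong to a fixed finite family of Lipschitz functions, and
$$\mathbb E\sigma_\ell(\xi)=0,\qquad \mathbb E\sigma_\ell^2(\xi)=1,\qquad \rho_\ell:=(\mathbb E\sigma_\ell'(\xi))^2\in(0,1).$$

After centering and scaling, this includes ReLU, Tanh, Sigmoid and Sin. Our results involve the following quantities:
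$$\alpha_\ell=\rho_1\cdots\rho_\ell,\qquad \theta_\ell=\frac{d\alpha_\ell^2}{\sqrt n},\qquad \omega_\ell=\sum_{j=1}^\ell\frac{\alpha_\ell^2}{\alpha_j^2},\qquad T=\Big\{\frac1p\operatorname{tr}C_aC_b\Big\}_{a,b=1}^q,$$
with $\alpha_0=1$. Note that $1\le\omega_\ell\le C$. Let $J\in\{0,1\}^{n\times q}$ be the matrix of class indicators, and let $P$ be the projection onto the vectors of $\operatorname{Span}(J)$ orthogonal to $\mathbf 1_n$.

The number $\alpha_\ell$ is the coefficient $\alpha_{\ell,1}$ of Li et al. (2025), and $T$ is their matrix. Our network differs from theirs by the normalization of each layer, which keeps the norms stable as the depth grows. It removes the class information carried by $\|x_i\|$ and keeps the information carried by $T$.

## 3. Main results: the lifetime of group features

Assumptions 2.1–2.3 hold throughout. Estimators observe a hidden layer, but not the weights that produced it.

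### 3.1. The critical depth

The accuracy of an estimate $\hat y$ is $\operatorname{Acc}(\hat y)=\max_\pi n^{-1}\#\{i:\pi(\hat y_i)=y_i\}$, where $\pi$ ranges over permutations of the classes. Constant guessing achieves $c_*=\max_ac_a$ asymptotically.

**Theorem 3.1.** *(Critical depth).*

*(a) Every predictor of $y_i$ based on $Z_\ell$, the covariances and all the other labels is correct with probability at most $c_*+C(\theta_\ell+n^{-1/2})$. Every estimate $\hat y$ based on $Z_\ell$ satisfies*
$$\mathbb E\operatorname{Acc}(\hat y)\le c_*+C(\theta_\ell+n^{-1/2}).$$

*(b) There is an estimate $\hat y$, computed from $K_\ell$ in polynomial time without knowledge of the covariances, such that*
$$\mathbb E\operatorname{Acc}(\hat y)\ge 1-C(\theta_\ell^{-1}+\ell n^{-1/2}).$$

Since $Z_\ell$ determines $X_\ell$ and $K_\ell$, both parts apply to each of these three observations.

**Corollary 3.2.** *Suppose $\rho_\ell=\rho$ for all $\ell$, and let*
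$$\ell_*=\frac{\log(d/\sqrt n)}{2\log(1/\rho)}.$$
*The best expected accuracy at layer $\ell$ tends to $1$ if $\ell-\ell_*\to-\infty$, and to $c_*$ if $\ell-\ell_*\to+\infty$.*

### 3.2. Behaviors of the eigenvectors

Once $d\alpha_\ell^2\le n$, the spectrum of $K_\ell$ lies within $C\sqrt{n/d}$ of $1$, by Lemma A.1. We measure isolation on this scale.

**Definition 3.3. (Isolated eigenvalue).** Fix $\gamma>0$ and an integer $m_0$. An eigenvalue of $K_\ell$ is isolated if at most $m_0$ eigenvalues, counted with multiplicity, lie within $\gamma\sqrt{n/d}$ of it.

**Theorem 3.4.** *(Eigenvectors of the CK and of its entrywise square).*

*(a) If $d\alpha_\ell^2/n\to0$, then $\|P\hat u\|\to0$ in probability, uniformly over unit eigenvectors $\hat u$ of isolated eigenvalues of $K_\ell$.*

*(b) Let $\Pi_0=I_n-\mathbf 1_n\mathbf 1_n^{\mathsf T}/n$. If $\theta_\ell/\log n\to\infty$, then a leading unit eigenvector $\hat u$ of $\Pi_0(K_\ell-I_n)^{\circ2}\Pi_0$ satisfies $\|P\hat u\|\to1$ in probability.*

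*Remark* 3.5. With a common $\rho$, part (a) applies beyond depth $\log(d/n)/(2\log(1/\rho))$, which is bounded at linear width. The critical depth $\ell_*$ is larger by
$$\frac{\log n}{4\log(1/\rho)}$$
layers, whatever the width. Wang et al. (2024) identified when a spike is absorbed by the bulk of the CK. Theorems 3.1 and 3.4 show that, for covariance mixtures, the absence of informative spikes is compatible with almost perfect recovery.

### 3.3. The exact transition

For wider networks we can resolve the window in Corollary 3.2.

**Theorem 3.6.** *(Sharp constant). Let $q=2$, with labels coded as $\pm1$. Suppose that $c_1=c_2$, $\|C_1\|_F=\|C_2\|_F$ and $d/n^2\to\infty$, and that*
$$\sqrt{\frac n2}\;\frac{d\alpha_\ell^2}{1+\omega_\ell}\;\frac{\|C_1-C_2\|_F^2}{4p^2}\longrightarrow\lambda\in(0,\infty).$$

*(a) If $\lambda<1$, every unit vector $\hat u$ computed from $Z_{\ell+1}$ satisfies $\hat u^{\mathsf T}y/\sqrt n\to0$ in probability.*

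*(b) If $\lambda>1$, there is a unit vector $\hat u$ such that $|\hat u^{\mathsf T}y|\ge c\sqrt n$ with probability tending to one. It is the leading eigenvector of a centered entrywise transform of $Z_{\ell+1}^{\mathsf T}Z_{\ell+1}$.*

## 4. Theoretical insights for machine learning applications

Suppose the first $\ell$ layers are frozen and a model is trained on their output. Past the critical depth, Theorem 3.1(a) shows that this model cannot beat guessing on a new sample, whatever its architecture or training algorithm. Before the critical depth, the classes can be found without any labels. Supervision and unlimited computation therefore extend the usable depth by only a bounded number of layers. Width helps slowly: doubling it increases $\ell_*$ by $\log2/(2\log(1/\rho))$.

The results also limit the use of isolated CK eigenvectors as a diagnostic. For Tanh, $\rho\approx0.93$, and the gap in Remark 3.5 evaluates to about 32 layers at $n=10^4$. Squaring the kernel entrywise makes the classes visible in the leading eigenvector through all but $O(\log\log n)$ layers of this gap.

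## 5. Conclusion

Group features carried by covariances are lost when $d\alpha_\ell^2$ falls below $\sqrt n$, whereas informative isolated eigenvalues of the CK disappear when it falls below $n$. Several questions remain open. We require the ratio $d/n$ to be large, and we obtain the exact constant only for $d\gg n^2$. We have also not treated unnormalized networks, uncentered activations or the neural tangent kernel.

## A. Appendix

We use the Gaussian Poincaré, logarithmic Sobolev and concentration inequalities freely. For vector-valued functions, the variance means the sum of the coordinate variances. Write
$$\varepsilon=\sqrt{n/d},\quad \delta=n^{-1/4},\quad \kappa=\sqrt d\,\alpha_\ell,\quad e_j=\frac{\alpha_j}{\sqrt n}+\frac1{\sqrt d},\quad \Phi_j=\frac1d\sigma_j(Z_j)^{\mathsf T}\sigma_j(Z_j).$$
Thus $K_j=\mathcal N(\Phi_j)$ unless a column vanishes. Note that $e_{j-1}\le Ce_j$ and $(1+C\delta)^\ell\le2$. No constant $C$ below depends on $\Gamma$ once $\Gamma$ is large.

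The theorems rest on four lemmas, proved in Sections A.4–A.7. The first three hold for any fixed labels.

**Lemma A.1.** *There are $\lambda_*>0$, a set $\mathcal G_0\ni I$ of correlation matrices, and closed convex sets $\mathcal F_j$ of symmetric matrices such that the following hold, with $\mathcal G_j=\mathcal N(\mathcal F_j)$ for $1\le j\le\ell$.*

*(i) $K_0\in\mathcal G_0$ w.o.p. Given $K_{j-1}=K$, we have $\Phi_j\in\mathcal F_j$ w.o.p., uniformly in $j$ and $K\in\mathcal G_{j-1}$.*

*(ii) Every $M$ in $\mathcal F_j$ or $\mathcal G_j$ satisfies $\|M_o\|_{\max}\le Ce_j\log n$, $\|M_o\|\le C\sqrt n\,e_j$ and $|M_{ii}-1|\le\delta/2$. If $j\ge1$, then $M\succeq\lambda_*I$.*

*(iii) For each fixed $s$, the off-diagonal entries of $K_j$ and $\Phi_j$ have $L^s$ norm at most $C_se_j$.*

**Lemma A.2.** *Let $F$ be measurable with $|F|\le1$. There is a smooth function $v$ on symmetric matrices, bounded together with its first two derivatives by a power of $n$, such that for $\Phi\in\mathcal F_1$,*
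$$v(\Phi)=\mathbb E[F(Z_{\ell+1})\mid K_1=\mathcal N(\Phi)],\qquad \|\nabla v(\Phi)\|_F\le C\kappa,\qquad \|\nabla^2v(\Phi)\|_F\le C(\kappa^2+\kappa).$$

**Lemma A.3.** *Let $\widehat M=p\alpha_\ell^{-2}\big((K_\ell-I)^{\circ2}-\omega_\ell d^{-1}\mathbf 1\mathbf 1^{\mathsf T}\big)$ and $M_*=JTJ^{\mathsf T}$. Then*
$$\mathbb E\|\widehat M-M_*\|_\square\le Cn(\theta_\ell^{-1}+\ell n^{-1/2}).$$
*The same bound holds in spectral norm with an additional factor $\log n$.*

**Lemma A.4.** *Suppose $d/n^2\to\infty$ and $\theta_\ell=O(1)$. Let $Y=d^{-1/2}(Z_{\ell+1}^{\mathsf T}Z_{\ell+1}-dI)$. Given the labels, let $\widetilde Y$ be symmetric with independent centered Gaussian entries on and above the diagonal, of variances*
$$\operatorname{Var}\widetilde Y_{ii}=2,\qquad \operatorname{Var}\widetilde Y_{ik}=1+\omega_\ell+\kappa^2T_{y_iy_k}/p .$$
*If $0\le\chi_n\le1$ and $\mathbb E\chi_n(y,\widetilde Y)\le e^{-cn}$, then $\mathbb E\chi_n(y,Y)\to0$.*

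### A.1. Proof of Theorem 3.1

**Part (a).** Fix $y_2,\dots,y_n$ and a function $|F|\le1$. We claim that for any two classes $a,b$,
$$\big|\mathbb E[F(Z_{\ell+1})\mid y_1=a]-\mathbb E[F(Z_{\ell+1})\mid y_1=b]\big|\le C(\kappa^2+1)/\sqrt n. \tag{1}$$

Put $\phi(x)=d^{-1/2}\sigma_1\big(W_1x/\max(\|x\|,\tfrac12)\big)$. W.o.p., $\Phi_1$ is the Gram matrix of $\phi(x_1),\dots,\phi(x_n)$. Condition on $W_1,x_2,\dots,x_n$. Outside a negligible event, $\|W_1\|\le C\sqrt d$, and for each class of $x_1$ this Gram matrix lies in $\mathcal F_1$ w.o.p. Its first row $\mathbf r\in\mathbb R^n$ is then a bounded $C$-Lipschitz function of $x_1$. Hence $\mathbf r$ is a $Cp^{-1/2}$-Lipschitz function of a standard Gaussian vector.

Let $g(\mathbf r)$ be the function $v$ of Lemma A.2, viewed as a function of this row. Let $\bar{\mathbf r}_a$ be the mean of $\mathbf r$ in class $a$, conditioned on the Gram matrix lying in $\mathcal F_1$. It differs negligibly from $\mathbb E\mathbf r$. By convexity of $\mathcal F_1$, the bounds of Lemma A.2 hold w.o.p. along the segment $\mathbf r_t=\bar{\mathbf r}_a+t(\mathbf r-\bar{\mathbf r}_a)$. Two applications of the Poincaré inequality give, up to negligible terms,
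$$\Big|\frac{d}{dt}\mathbb Eg(\mathbf r_t)\Big|\le\operatorname{Var}(\nabla g(\mathbf r_t))^{1/2}\operatorname{Var}(\mathbf r)^{1/2}\le C\,\frac{\kappa^2+\kappa}{\sqrt p}\sqrt{\frac np}. \tag{2}$$

We next compare the means. Replacing the normalized input by $x_1$ changes $\mathbb E\mathbf r$ by $O(p^{-1/2})$, because $\operatorname{tr}C_a=p$. For a row $w$ of $W_1$, the variable $w^{\mathsf T}x_1$ is centered Gaussian with variance $s^2=w^{\mathsf T}C_aw/p$. Therefore
$$|\mathbb E_{x_1}\sigma_1(w^{\mathsf T}x_1)|\le C|s-1|,\qquad |\mathbb E_{x_1}\sigma_1^2(w^{\mathsf T}x_1)-1|\le C|s^2-1| .$$
Since $\mathbb E_w(s^2-1)^2\le C/p$, the distance from $\bar{\mathbf r}_a$ to $(1,0,\dots,0)$ has expectation $O(p^{-1/2})$. Thus $|g(\bar{\mathbf r}_a)-g(\bar{\mathbf r}_b)|$ has expectation $O(\kappa/\sqrt p)$. Together with (2), this proves (1).

Apply (1) with $\ell-1$ in place of $\ell$. The case $\ell=1$ is trivial because $\theta_1\to\infty$. Given the other labels, the laws of $Z_\ell$ for different values of $y_i$ are within $C(\theta_\ell+n^{-1/2})$ in total variation. This proves the first assertion.

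For the second, let $N(\pi)=\#\{i:\pi(\hat y_i)=y_i\}$, and draw $\pi$ with probability proportional to $e^{N(\pi)/\sqrt n}$. The mean of $N(\pi)$ under this draw is at least $\max N-\sqrt n\log q!$. Omitting sample $i$ from $N$ changes the law of $\pi$ by $O(n^{-1/2})$ in total variation. It also turns $\pi(\hat y_i)$ into a predictor covered by the first assertion. Summing over $i$ completes the proof.

**Part (b).** Let $\|M\|_G$ be the maximum of $\sum M_{ik}\langle u_i,w_k\rangle$ over vectors of norm at most one. Let $\widetilde M$ minimize $\|\widehat M-M\|_G$ subject to $M\succeq0$ and $M_{ii}\le B^2$. This is a semidefinite program, and solving it to additive accuracy one suffices. The matrix $M_*$ is feasible, and every feasible matrix is a Gram matrix of vectors of norm at most $B$. By Lemma A.8,
$$\|\widetilde M-M_*\|_F^2=\langle\widetilde M-M_*,\widetilde M\rangle-\langle\widetilde M-M_*,M_*\rangle\le 2B^2\|\widetilde M-M_*\|_G\le Cn\|\widehat M-M_*\|_\square .$$

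Cluster the rows of $\widetilde M$ by trying every choice of $q$ rows as centers and keeping the best. This approximates the $q$-means objective within a factor two. The matrix $\overline M$ of assigned centers therefore satisfies $\|\overline M-M_*\|_F\le C\|\widetilde M-M_*\|_F$.

W.o.p. every class has at least $cn$ members. Since $T_{aa}+T_{bb}-2T_{ab}\ge1/B$, rows of $M_*$ from different classes are then at distance at least $c\sqrt n$. Call a row of $\overline M$ bad if its error exceeds a third of this distance. There are at most $C\|\widehat M-M_*\|_\square$ bad rows. If they are fewer than the smallest class, the centers correspond bijectively to the classes, and all other rows are assigned correctly. Otherwise there are at least $cn$ bad rows. In both cases $1-\operatorname{Acc}(\hat y)\le C\|\widehat M-M_*\|_\square/n$, and Lemma A.3 applies. ∎

### A.2. Proof of Theorem 3.4

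**Part (a).** We couple $K_j$ with a copy $K'_j$ of the chain started at $I$. By Lemma A.1, both stay in $\mathcal G_j$ w.o.p. Let $\Delta_j=\|K_j-K_j'\|\le C$.

Fix $j\ge2$, and write $K,K',\Delta$ for the values at layer $j-1$. We may assume $\Delta>0$. With $t=\min(\Delta,1)$ and independent standard Gaussian vectors $g,g'$, couple each pair of rows by
$$z=K^{1/2}g,\qquad z'=K'^{1/2}\big(\sqrt{1-t^2}\,g+tg'\big).$$
Since $K,K'\succeq\lambda_*I$, we have $\|K^{1/2}-K'^{1/2}\|\le C\Delta$. With $\zeta=(z-z')/t$, the vector $(z,\zeta)$ therefore has covariance at most $CI$. Each pair $(z_i,\zeta_i)$ has covariance at least $cI_2$, because $\operatorname{Var}z_i=1$ and $\operatorname{Var}(\zeta_i\mid z_i)\ge1$.

The variables $\sigma_j(z_i)-\sigma_j(z_i')$ are centered and bounded by $Ct|\zeta_i|$. Lemma A.6 thus gives
$$\mathbb E\exp\langle u,\sigma_j(z)-\sigma_j(z')\rangle\le\exp(C\Delta^2\|u\|^2).$$
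By Lemma A.5, $\Phi_j-\Phi_j'$ is w.o.p. within $C\varepsilon\Delta$ of its conditional mean.

By (3) below, this mean has zero diagonal, and its entries equal $(\rho_j+O(|K_{ik}|+|K'_{ik}|))(K_{ik}-K'_{ik})$. Bounding absolute row sums of the error by Cauchy–Schwarz shows that the mean has norm at most $(\rho_j+C\alpha_j+C\varepsilon)\Delta$. The diagonals of $\Phi_j$ and $\Phi'_j$ differ by at most $C\varepsilon\Delta$, so after normalization,
$$\Delta_j\le(\rho_j+C\alpha_j+C\varepsilon+C\delta)\Delta_{j-1}.$$
Since $\ell\le C\log(1/\alpha_\ell)$, it follows that $\Delta_\ell\le C\alpha_\ell^{1-C\varepsilon}$. Take $\Gamma$ so large that $C\varepsilon\le1/2$. As $\varepsilon^{-C\varepsilon}$ is bounded, we get $\Delta_\ell/\varepsilon\le C(\alpha_\ell/\varepsilon)^{1/2}\to0$.

Let $\Pi'$ project onto the eigenvectors of $K'_\ell$ whose eigenvalues have at most $m_0$ eigenvalues within $\gamma\varepsilon/2$. Its rank is bounded w.o.p., because $\|K'_\ell-I\|\le C\varepsilon$. The matrix $K'_\ell$ is independent of the labels, and its law is invariant under permutations of the samples. Hence $\mathbb E\Pi'$ acts on $\mathbf 1^\perp$ as a scalar of size $O(1/n)$, and $\|\Pi'P\|\to0$ in probability.

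Finally, let $K_\ell\hat u=\mu\hat u$ with $\mu$ isolated. By Weyl's inequality, every eigenvalue of $K'_\ell$ within $\gamma\varepsilon/4$ of $\mu$ contributes to $\Pi'$. Since $\|(K'_\ell-\mu)\hat u\|\le\Delta_\ell$, we obtain $\|(I-\Pi')\hat u\|\le4\Delta_\ell/(\gamma\varepsilon)\to0$. This proves (a).

**Part (b).** The matrix in the statement is a positive multiple of $\Pi_0\widehat M\Pi_0$. By Lemma A.3, the latter is within $o(n)$ of $\Pi_0M_*\Pi_0$ in probability. The range of $\Pi_0M_*\Pi_0$ lies in that of $P$. Testing on the difference of two class indicators, each divided by its class size, shows that its largest eigenvalue is at least $cn$. The claim follows. ∎

### A.3. Proof of Theorem 3.6

The hypotheses give $\theta_\ell\asymp1$. The matrix $Y$ is a sufficient statistic for $Z_{\ell+1}$, so we may consider randomized functions of $Y$. By Lemma A.4, it suffices to prove both claims for $\widetilde Y$ with exponentially small failure probability. Since $T_{11}=T_{22}$, the off-diagonal variances of $\widetilde Y$ have the form $s^2(1+\beta y_iy_k)$, where $\beta\sqrt{n/2}\to\lambda$ and $s^2=1+\omega_\ell+O(n^{-1/2})$.

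**Part (a).** Let $L_y$ be the likelihood ratio with respect to the model $\mathbb P_0$ in which $\beta=0$. A Gaussian integral gives
$$\mathbb E_0L_yL_{y'}=\prod_{i<k}(1-\beta^2y_iy_ky_i'y_k')^{-1/2}\le C\exp\big(\beta^2\langle y,y'\rangle^2/4\big).$$
For independent uniform $y,y'$, we have $\mathbb P(\langle y,y'\rangle\ge t)\le e^{-t^2/2n}$. Since $\lambda<1$, for every fixed $\eta>0$,
$$\mathbb E_{y,y'}\big[\mathbb E_0L_yL_{y'};\ \langle y,y'\rangle\ge\eta^2n/2\big]\le e^{-cn}.$$

Let $m=\mathbb E_y[L_y;\ \hat u^{\mathsf T}y\ge\eta\sqrt n]$. Draw $y,y'$ independently from the posterior restricted to this event. Their mean overlap is $\|\mathbb Ey\|^2\ge\eta^2n$, so their overlap is at least $\eta^2n/2$ with probability at least $\eta^2/2$. Therefore $\mathbb E_0m^2\le2\eta^{-2}e^{-cn}$. It follows that $\mathbb P(\hat u^{\mathsf T}y\ge\eta\sqrt n)=\mathbb E_0m$ is exponentially small. The same holds for $-\hat u$.

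**Part (b).** We may restrict to labels with $|\mathbf 1^{\mathsf T}y|\le n^{2/3}$. Let $\psi(t)=\min(t^2,t_0)$ for a large constant $t_0$. Form the matrix $H$ with zero diagonal and off-diagonal entries
$$\psi\big(\widetilde Y_{ik}/\sqrt{1+\omega_\ell}\big)\big/\sqrt{n\operatorname{Var}\psi(\xi)},$$
and subtract from these entries their average.

Write the argument of $\psi$ as $\sqrt{1+b_{ik}}\,\xi_{ik}$, where $b_{ik}=O(n^{-1/2})$. Setting $b_{ik}=0$ changes the entries by independent amounts of size $O(1/n)$, and the centered part of this change has norm $o(1)$. Also,
$$\mathbb E\psi(\sqrt{1+b}\,\xi)=\mathbb E\psi(\xi)+b\,\mathbb E[\xi^2;\xi^2<t_0]+O(b^2).$$
Hence $H=H^0+\lambda'yy^{\mathsf T}/n+o(1)$ in norm, in probability. Here $H^0$ is a Wigner matrix independent of $y$, and $\lambda'\to\lambda$ as $t_0\to\infty$. Fix $t_0$ so that $\lambda'>1$. Lemma A.9 gives
$$\lambda_{\max}(H)\to\lambda'+1/\lambda',\qquad \|H-\lambda'yy^{\mathsf T}/n\|\to2 .$$
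Both quantities are $Cn^{-1/2}$-Lipschitz in the Gaussian entries, so any fixed deviation has probability at most $e^{-cn}$. The leading eigenvector satisfies
$$\lambda'(\hat u^{\mathsf T}y)^2/n\ge\lambda_{\max}(H)-\|H-\lambda'yy^{\mathsf T}/n\|,$$
and the right side tends to $\lambda'+1/\lambda'-2>0$. ∎

### A.4. Proof of Lemma A.1

Consider one layer, with activation $\sigma$, coefficient $\rho$ and input kernel $K$. The Hermite expansion of $\sigma$ gives $\mathbb E[\Phi\mid K]=f(K)$, applied entrywise, where
$$f(t)=\sum_{s\ge1}b_st^s,\qquad b_s\ge0,\qquad \sum_{s\ge1} b_s=1,\qquad b_1=\rho. \tag{3}$$
A nonlinear Lipschitz function is not a polynomial, so $\sum_{s\ge3}b_s>0$. Let $4\lambda_*$ be the minimum of this sum over the activations.

The rows of $\sigma(Z)$ are centered, with sub-Gaussian norm at most $C\|K\|^{1/2}$. Bernstein's inequality and Lemma A.5 give, w.o.p.,
$$\|\Phi-f(K)\|_{\max}\le d^{-1/2}\log n,\qquad \|\Phi-f(K)\|\le\tfrac12C_\sigma\|K\|\varepsilon. \tag{4}$$

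Let $\mathcal G_0$ consist of the correlation matrices with $\|K_o\|_{\max}\le\mu_0:=n^{-1/2}\log n$ and $\|K_o\|\le\eta_0$. For a large constant $\eta_0$, it contains $K_0$ w.o.p. Set $\nu_0=\eta_0$ and
$$\begin{aligned}\mu_j&=(1+\delta)^2\big(\rho_j\mu_{j-1}+d^{-1/2}\log n\big),\\ \nu_j&=(1+\delta)^2\big(\rho_j\nu_{j-1}+C_\sigma(1+\eta_{j-1})\varepsilon\big),\\ \eta_j&=(1+\delta)^2\big(\rho_j\eta_{j-1}+\nu_{j-1}^2+C_\sigma(1+\eta_{j-1})\varepsilon\big).\end{aligned}$$
Clearly $\mu_j\le Ce_j\log n$. As long as $(1+\eta_i)\varepsilon\le1$ for $i<j$, the recursions bound $\nu_j$ and $\eta_j$ by a constant independent of $\Gamma$. For large $\Gamma$, this condition therefore persists. Substituting the constant bound back gives $\nu_j,\eta_j\le C(\alpha_j+\varepsilon)=C\sqrt n\,e_j$.

Define $\mathcal F_j$ by the conditions $|\Phi_{ii}-1|\le\delta/2$, $\Phi\succeq2\lambda_*I$, and
$$\|\Phi_o\|_{\max}\le\frac{\mu_j}{1+\delta},\qquad \|\Phi_o\|_{\rm row}\le\frac{\nu_j}{1+\delta},\qquad \|\Phi_o\|\le\frac{\eta_j}{1+\delta}.$$
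This set is closed and convex. Normalization increases the three norms by a factor of at most $1+\delta$, which proves (ii).

For (i), use (4) and $|f(t)-\rho t|\le t^2$. The latter bounds the entries of $f(K)_o$ by $(1+\delta)\rho|K_{ik}|$, and gives $\|f(K)_o-\rho K_o\|\le\|K_o\|_{\rm row}^2$. Since $K$ and $K^{\circ2}$ are positive semidefinite, we also have
$$f(K)\succeq\big(4\lambda_*-\|K_o\|_{\max}\|K_o\|_{\rm row}^2\big)I .$$
Thus $\Phi\succeq2\lambda_*I$ for large $\Gamma$.

For (iii), repeat the recursion for $\mu_j$ in $L^s$. The entries of $\Phi-f(K)$ have $L^s$ norm $O(d^{-1/2})$, and the off-diagonal entries of $K_0$ have $L^s$ norm $O(n^{-1/2})$. ∎

### A.5. Proof of Lemma A.2

Let $u_j(K)=\mathbb E[F(Z_{\ell+1})\mid K_j=K]$. Write $\mathbb E_K$ for expectation when the rows of $Z$ are independent $N(0,K)$ vectors. Derivatives in $K$ refer to the coordinates $(K_{ik})_{i<k}$. Derivatives in $\Phi$ refer to $(\Phi_{ik})_{i\le k}$, and $\nabla_o$ keeps only those with $i<k$. The proof has six steps.

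**Step 1: Smoothing.** If $K\succeq cI$ and $G(Z)$ is a vector-valued function of polynomial growth, then
$$\|\nabla^s\mathbb E_KG\|_F\le C_s\,d^{s/2}\,(\mathbb E_K\|G\|^2)^{1/2}. \tag{5}$$
Indeed, the density $\gamma_K$ of $Z$ satisfies the heat equation $\partial_{K_{ik}}\gamma_K=\sum_{r\le d}\partial_{Z_{ri}}\partial_{Z_{rk}}\gamma_K$. Each entry of $\nabla^s\mathbb E_KG$ is thus a sum of $d^s$ entries of the tensor $\int G\,\nabla_Z^{2s}\gamma_K$, and different entries use disjoint terms. Cauchy–Schwarz gives the factor $d^{s/2}$. After whitening, this tensor consists of the Hermite coefficients of $G$ of degree $2s$. Bessel's inequality then gives (5).

**Step 2: Truncation and normalization.** Choose a smooth cutoff $0\le\varphi\le1$ that equals one near every $\mathcal F_j$, vanishes unless $cI\preceq\Phi\preceq CI$, and has derivatives of each fixed order bounded by a power of $n$. A smooth function of $\operatorname{tr}\psi(\Phi)$ will do, where the spectral function $\psi\geq 0$ is zero on a suitable interval and one outside a larger interval.

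Put $v_j=\varphi\cdot(u_j\circ\mathcal N)$. By (5), its derivatives are bounded by powers of $n$. The difference $u_j(K_j)-v_j(\Phi_j)$ is a bounded function of $Z_j$ that vanishes when $\Phi_j\in\mathcal F_j$. For $j\ge2$, (5) then shows that the derivatives of $u_{j-1}(K)$ and $\mathbb E_Kv_j(\Phi)$ differ negligibly on $\mathcal G_{j-1}$. Exceptional events likewise contribute negligibly to all expectations below. We omit these terms, which are smaller than any fixed power of $\alpha_\ell$.

We need the following form of the chain rule. Suppose $\Psi$ is a map such that $U\mapsto\sum_\mu U_\mu\nabla^s\Psi_\mu$ is bounded in Frobenius norms for $1\le s\le4$. Each term of Faà di Bruno's formula applies a tensor product of these operators to a derivative of $g$. Hence
$$\|\nabla^s(g\circ\Psi)\|_F\le C\sum_{1\le t\le s}\|\nabla^tg\|_F,\qquad s\le4. \tag{6}$$

The map $\mathcal N$ has this property on $\mathcal F_j$. Its $(i,k)$ coordinate depends only on $\Phi_{ik},\Phi_{ii},\Phi_{kk}$. An entry of $\sum U_{ik}\nabla^s\mathcal N_{ik}$ therefore involves at most one pair $\{i,k\}$, unless all derivatives are in a single coordinate $\Phi_{ii}$. In that case the entry is a bounded multiple of $\sum_kU_{ik}\mathcal N_{ik}$, which is at most $C$ times the norm of row $i$ of $U$. Moreover, $\mathcal N$ is linear in the off-diagonal coordinates, with coefficients $1+O(\delta)$.

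Fix $j\ge2$, and drop this index from $\sigma,\rho,v$. Set
$$D_s=\sup_{\mathcal G_j}\|\nabla^su_j\|_F,\qquad V_s=D_1+\dots+D_s .$$
We have shown that, on $\mathcal F_j$,
$$\|\nabla^sv\|_F\le CV_s,\qquad \|\nabla_o^sv\|_F\le(1+C\delta)D_s. \tag{7}$$
These two bounds also hold for $j=1$. In Steps 3–5, all estimates are made at a fixed $K\in\mathcal G_{j-1}$.

**Step 3: Differentiating through a layer.** Let $h_r$ be the $r$th row of $\sigma(Z)$. For a smooth vector-valued $g$, write $g_{il}=\partial g/\partial\Phi_{il}$, with an extra factor two when $l=i$, and define $g_{il,km}$ likewise. Then
$$\partial_{Z_{ri}}g(\Phi)=d^{-1}\sigma'(Z_{ri})\sum_lg_{il}h_{rl}.$$
Summing squares and using the Poincaré inequality gives
$$\operatorname{Var}_Kg(\Phi)\le Cd^{-1}\,\mathbb E_K\big[\|\Phi\|\,\|\nabla g\|_F^2\big]. \tag{8}$$

Differentiate again in $Z_{rk}$ with $k\ne i$. This requires no second derivative of $\sigma$. The heat equation yields the identity
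$$\nabla\,\mathbb E_Kg(\Phi)=\rho\,\mathbb E_K\nabla_og(\Phi)+\mathbb E_K\mathcal E(g), \tag{9}$$
valid for all positive definite $K$, where
$$\mathcal E(g)_{ik}=\Big(\frac1d\sum_r\sigma'(Z_{ri})\sigma'(Z_{rk})-\rho\Big)g_{ik}+\frac1d\sum_{l,m}g_{il,km}M^{ik}_{lm},\qquad M^{ik}=\frac1d\sum_r\sigma'(Z_{ri})\sigma'(Z_{rk})h_rh_r^{\mathsf T}.$$
Note that $\mathcal E(g)$ is a function of $Z$ alone. The average in parentheses has mean $f'(K_{ik})=\rho+O(|K_{ik}|)$, so it is within $\delta$ of $\rho$ w.o.p. Also $-C\Phi\preceq M^{ik}\preceq C\Phi$, whence $\|M^{ik}\|_F\le C\sqrt n$ w.o.p. Applying Cauchy–Schwarz for each pair $(i,k)$, we obtain w.o.p.
$$\|\mathcal E(g)\|_F\le\delta\|\nabla_og\|_F+C\varepsilon d^{-1/2}\|\nabla^2g\|_F. \tag{10}$$

**Step 4: The quadratic part.** Write $v=Q+R$, where $Q$ is the quadratic polynomial such that $\mathbb E_K\nabla^tR(\Phi)=0$ for $t=0,1,2$. Its Hessian is $H=\mathbb E_K\nabla^2v$, and its gradient at $f(K)$ is $\mathbb E_K\nabla v$. We hold $Q$ and $R$ fixed when differentiating. For $K'$ near $K$, independence of the rows gives
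$$\mathbb E_{K'}Q(\Phi)=Q(f(K'))+\frac1{2d}\Big(\mathbb E_{K'}H[hh^{\mathsf T},hh^{\mathsf T}]-H[f(K'),f(K')]\Big), \tag{11}$$
where $h$ is one row.

The map $f$ acts coordinatewise, keeps the diagonal equal to one, and has bounded derivatives at $K$. Thus (6) applies to it. The derivatives of $Q\circ f$ at $K$ are at most $CV_2$, and its second derivative is at most $(\rho^2+C\delta)D_2+CD_1$. Since $\|f(K)\|_F\le C\sqrt n$, the derivatives of $H[f(K'),f(K')]$ are at most $C\sqrt n\,V_2$.

For the remaining term, write $H[hh^{\mathsf T},hh^{\mathsf T}]=\widetilde H[h^{\otimes4}]$, with $\widetilde H$ symmetric and $\|\widetilde H\|_F\le CV_2$. Let $m_t=\mathbb E_K\|\widetilde H[h^{\otimes t}]\|_F^2$, where $t$ of the four indices are contracted. The Poincaré inequality gives
$$\operatorname{Var}_K\widetilde H[h^{\otimes4}]\le Cm_3,\qquad m_t\le\|\widetilde H\|_F^2\,\|\mathbb E_Kh^{\otimes t}\|_F^2+Cm_{t-1}.$$
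As $h$ is centered and sub-Gaussian, $\|\mathbb E_Kh^{\otimes t}\|_F^2=\mathbb E\langle h,h'\rangle^t\le Cn^{t/2}$ for an independent copy $h'$. The variance is therefore at most $Cn^{3/2}V_2^2$. Applying (5) with one row to the centered quartic bounds the derivatives of its expectation by $Cn^{3/4}V_2$.

Since $n^{3/4}/d\le\delta$, we conclude from (11) that
$$\|\nabla^2\mathbb E_KQ\|_F\le(\rho^2+C\delta)D_2+CD_1,\qquad \|\nabla^s\mathbb E_KQ\|_F\le CV_2\quad(s=3,4). \tag{12}$$

**Step 5: The remainder.** Three applications of (8) give
$$\|\nabla^tR(\Phi)\|_{L^2}\le Cd^{-(3-t)/2}V_3,\qquad 0\le t\le3. \tag{13}$$
By (5),
$$\|\nabla^s\mathbb E_KR\|_F\le Cd^{(s-3)/2}V_3. \tag{14}$$
For $s=3$ we need a better constant. Three applications of (9) give
$$\nabla^3\mathbb E_KR=\rho^3\mathbb E_K\nabla_o^3v+\rho^2\mathbb E_K\mathcal E(\nabla_o^2R)+\rho\nabla\mathbb E_K\mathcal E(\nabla_oR)+\nabla^2\mathbb E_K\mathcal E(R).$$
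Bound the first term by (7), and the others by (5), (10) and (13). With $\bar\varepsilon=\varepsilon+\delta$, this yields
$$\|\nabla^3\mathbb E_KR\|_F\le\rho^3D_3+C\bar\varepsilon\,(V_3+d^{-1/2}V_4). \tag{15}$$

**Step 6: The recursion.** Let $N_s=d^{-s/2}D_s$, and use primes for layer $j-1$. We use (9)–(10) for $s=1$, and (12), (14) and (15) for the other orders. For a constant $C_*$,
$$\begin{aligned}N_1'&\le(\rho+C_*\delta)N_1+C_*N_2,\\ N_2'&\le(\rho^2+C_*\delta)N_2+C_*N_3+C_*d^{-1/2}N_1,\\ N_3'&\le(\rho^3+C_*\bar\varepsilon)N_3+C_*\bar\varepsilon N_4+C_*d^{-1/2}(N_1+N_2),\\ N_4'&\le C_*N_3+C_*d^{-1/2}(N_1+N_2).\end{aligned}$$
The non-vanishing error $\bar\varepsilon$ occurs only in the third line, where the gap between $\rho^3$ and $\rho^2$ can absorb it.

To use this, let $g_0$ be the minimum of $\rho^2-\rho^3$ over the activations, and put $t=g_0/(4C_*)$. Choose $\Gamma$ so large that $C_*\bar\varepsilon\le\min(g_0/4,\,t\rho^3)$ for every activation. Define
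$$U_3=N_3+tN_4,\qquad U_2=N_2+\frac{2C_*}{g_0}U_3,\qquad U_1=N_1+\frac{C_*}{g_0}U_2 .$$
The four inequalities give, in turn,
$$U_3'\le(\rho^2-g_0/2)U_3+Cd^{-1/2}(N_1+N_2),$$
$$U_2'\le(\rho^2+C\delta)U_2+Cd^{-1/2}N_1,\qquad U_1'\le(\rho+C\delta)U_1 .$$

At layer $\ell$, all $N_s$ are bounded by (5). The last inequality therefore gives $N_1\le C\alpha_\ell/\alpha_j$ at layer $j$. Substituting this in the inequality for $U_2$, we obtain at layer one
$$N_2\le C\alpha_\ell^2+Cd^{-1/2}\sum_{j\le\ell}\alpha_j^2\,\frac{\alpha_\ell}{\alpha_j}\le C(\alpha_\ell^2+d^{-1/2}\alpha_\ell).$$
By (7), the function $v=v_1$ has the required properties. ∎

### A.6. Proof of Lemma A.3

Let $H_j=(K_j-I)^{\circ2}$. For $i\ne k$ and $K=K_{j-1}$, the Hermite expansions of $\sigma_j$ and $\sigma_j^2$ give
$$\mathbb E\big[[\Phi_j]_{ik}^2\mid K\big]=\rho_j^2K_{ik}^2+d^{-1}+O\big(|K_{ik}|^3+|K_{ik}|/d\big).$$
By Lemma A.1(iii), the error term is $O(e_j^3)$ in $L^2$. The same is true of the change in $[\Phi_j]_{ik}^2$ caused by normalization. Hence
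$$H_j=\rho_j^2H_{j-1}+d^{-1}(\mathbf 1\mathbf 1^{\mathsf T}-I)+\Lambda_j+E_j,\qquad \mathbb E\|E_j\|_F\le Cne_j^3\le C\sqrt n\,e_j^2, \tag{16}$$
where $\Lambda_j$ is $(\Phi_j)_o^{\circ2}$ minus its conditional mean.

For unit vectors $u,w$, consider $u^{\mathsf T}\Phi_o^{\circ2}w$ as a function of $Z$ on the set where $\Phi\in\mathcal F_j$. For two points of this set, $\|\Phi-\Phi'\|_F\le Cd^{-1/2}\|Z-Z'\|_F$, and the values of the function differ by at most
$$\Big(\sum_{i\ne k}u_i^2w_k^2(\Phi_{ik}+\Phi'_{ik})^2\Big)^{1/2}\|\Phi-\Phi'\|_F .$$
By Lemma A.1(ii), the first factor is at most $Ce_j$ if $u,w\in\{\pm n^{-1/2}\}^n$, and at most $Ce_j\log n$ in general. Extend the function to all $Z$ with the same Lipschitz constant and the same supremum. This changes its mean negligibly. Gaussian concentration and a maximum over the $4^n$ sign pairs, or over a net of the sphere, give
$$\mathbb E\|\Lambda_j\|_\square\le C\sqrt{n/d}\;e_j\le C\sqrt n\,e_j^2,\qquad \mathbb E\|\Lambda_j\|\le C\sqrt n\,e_j^2\log n .$$

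The same argument applies to the Gram matrix of the $x_i$, with $p$ in place of $d$. Since $\mathbb E(x_i^{\mathsf T}x_k)^2=T_{y_iy_k}/p$, it gives $\mathbb E\|H_0-M_*/p\|_\square\le Cn^{-1/2}$, again with an additional factor $\log n$ in spectral norm.

Iterating (16), the total error in $\|\cdot\|_\square$ is at most
$$C\sum_{j=0}^\ell\frac{\alpha_\ell^2}{\alpha_j^2}\sqrt n\,e_j^2\le C\Big(\frac{\ell\alpha_\ell^2}{\sqrt n}+\frac{\sqrt n}d\Big).$$
Multiplying by $p\alpha_\ell^{-2}$ proves the lemma. ∎

### A.7. Proof of Lemma A.4

Fix the labels, and note that $\kappa=O(n^{1/4})$. Let $S_j=\sqrt d\,(K_j-I)$. We identify symmetric matrices with zero diagonal with their entries above the diagonal. Let $\widetilde S$ have independent centered Gaussian entries of variances $\omega_\ell+\kappa^2T_{y_iy_k}/p$. The first two steps construct a coupling with
$$\mathbb E\|S_\ell-\widetilde S\|_F=o(\sqrt n). \tag{17}$$

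**Step 1: The noise of the layers.** Write $Z_j=G_jK_{j-1}^{1/2}$ with independent standard Gaussian matrices $G_j$. Let $\Xi_j=d^{-1/2}(\sigma_j(G_j)^{\mathsf T}\sigma_j(G_j))_o$. We claim that
$$\mathbb E\|S_j-\rho_jS_{j-1}-\Xi_j\|_F\le C\big(\sqrt d\,ne_j^2+n^{3/2}e_j\big). \tag{18}$$
By Lemma A.1(iii), the first term covers the normalization and the replacement of $f(t)$ by $\rho_jt$. What remains is $\sqrt d\,(\Phi_j-f(K_{j-1}))_o-\Xi_j$. Its entries are conditionally centered. As $\sigma_j$ is Lipschitz, their conditional variances sum to at most
$$Cn\|K_{j-1}^{1/2}-I\|_F^2\le Cn\|K_{j-1}-I\|_F^2 .$$
This gives the second term of (18).

Gaussian integration by parts provides a bounded function $t$, with $\mathbb Et(\xi)=1$, such that $\mathbb E[\sigma(\xi)F(\sigma(\xi))]=\mathbb E[t(\xi)F'(\sigma(\xi))]$. Explicitly,
$$t(x)=\sigma'(x)\int_0^1\mathbb E\sigma'\big(sx+\sqrt{1-s^2}\,\xi\big)\,ds.$$
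Thus $\Xi_j$ satisfies the hypothesis of Lemma A.7, with nonzero entries
$$\tau_{ik,il}=\frac1d\sum_rt(G_{ri})\sigma(G_{rk})\sigma(G_{rl}),\qquad i<k,\quad l\ne i .$$
We have $\mathbb E\tau=I$, and there are at most $n^3$ such entries, each of variance $O(1/d)$. So $\Xi_j$ can be coupled to a standard Gaussian vector at expected distance $O(n^{3/2}/\sqrt d)$, independently for each $j$.

Sum these errors and (18) with weights $\alpha_\ell/\alpha_j$. Let $R=(x_i^{\mathsf T}x_k)_{i<k}$, which is at expected distance $O(1)$ from $K_0-I$. For a standard Gaussian vector $G$ independent of $R$, we obtain
$$\mathbb E\|S_\ell-\kappa R-\sqrt{\omega_\ell}\,G\|_F\le C\big(\kappa+\ell n\alpha_\ell+n^{3/2}/\sqrt d\big)=o(\sqrt n).$$

**Step 2: The input.** Let $R'$ have independent $N(0,T_{y_iy_k}/p)$ entries. For a 1-Lipschitz function $g$, put $u(M)=\mathbb Eg(\kappa M+\sqrt{\omega_\ell}\,G)$. Bessel's inequality applied to $\nabla g$ gives $\|\nabla^3u\|_F\le C\kappa^3$.

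Integrating by parts in $x_i$ shows that $R$ satisfies the identity in Lemma A.7 with $\tau_{ik,il}=x_k^{\mathsf T}C_{y_i}x_l/p$. Here $\mathbb E\tau$ is the covariance of $R'$, and $\operatorname{Var}\tau\le Cn^3/p^3\le C$. Set $R_s=\sqrt s\,R+\sqrt{1-s}\,R'$. Conditioning on $R'$ and applying the Poincaré inequality in the inputs, we find
$$\Big|\frac d{ds}\mathbb Eu(R_s)\Big|=\frac12\big|\mathbb E\langle\nabla^2u(R_s),\tau-\mathbb E\tau\rangle\big|\le\frac{C\kappa^3}{\sqrt p}=O(n^{1/4}).$$
Since $\kappa R'+\sqrt{\omega_\ell}\,G$ has the law of $\widetilde S$, Kantorovich duality and Step 1 prove (17).

**Step 3: The last layer.** Given $K=K_\ell$, we have $Y=S_\ell+K^{1/2}WK^{1/2}$. Here $W=\sqrt d\,(\Sigma-I)$, and $\Sigma$ is the sample covariance of $d$ standard Gaussian vectors. Similarly, $\widetilde Y=\widetilde S+\widetilde W$, where $\widetilde W$ has density proportional to $e^{-\operatorname{tr}\widetilde W^2/4}$.

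The density of $W$ is proportional to $(\det\Sigma)^{(d-n-1)/2}e^{-d\operatorname{tr}\Sigma/2}$. The gradient of the logarithm of its ratio to the density of $\widetilde W$ is therefore
$$\frac1{2\sqrt d}\,\Sigma^{-1}\big(W^2-(n+1)I\big).$$
W.o.p., $\|W\|\le C\sqrt n$ and $\|\Sigma^{-1}\|\le2$. Both norms have polynomially bounded moments of each fixed order, the latter because each diagonal entry of $\Sigma^{-1}$ has the law of $d/\chi^2_{d-n+1}$. The logarithmic Sobolev inequality thus gives $\mathrm{KL}(W\|\widetilde W)\le Cn^3/d$.

The map $W\mapsto K^{1/2}WK^{1/2}$ has Jacobian $(\det K)^{(n+1)/2}$, and $\mathbb E\|K^{1/2}WK^{1/2}\|_F^2=n^2+\operatorname{tr}K^2$. Conditionally on the coupled pair $(K,\widetilde S)$, it follows that
$$\mathrm{KL}(Y\|\widetilde Y)=\mathrm{KL}(W\|\widetilde W)+\tfrac14\|S_\ell-\widetilde S\|_F^2+\tfrac14\|K-I\|_F^2-\tfrac{n+1}2\log\det K .$$
For $K\in\mathcal G_\ell$ we have $\operatorname{tr}K=n$, so $-\log\det K\le C\|K-I\|_F^2\le Cn^2/d$. By (17), the conditional divergence is $o(n)$ in probability.

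By Markov's inequality, the conditional mean of $\chi_n(y,\widetilde Y)$ is at most $e^{-cn/2}$ with probability tending to one. On this event, the variational inequality for relative entropy, applied to $cn\chi_n/2$, bounds the conditional mean of $\chi_n(y,Y)$ by $2(\mathrm{KL}+\log2)/(cn)$. This tends to zero in probability, and bounded convergence completes the proof. ∎

### A.8. Auxiliary lemmas

The following known results were used above.

**Lemma A.5.** *(Bernstein's inequality and a net argument; Vershynin, 2018). Let $(g_r,h_r)_{r\le d}$ be i.i.d. pairs of vectors in $\mathbb R^n$ with sub-Gaussian norms at most $s$ and $t$, where $d\ge n$. With probability at least $1-2e^{-n}$,*
$$\Big\|\frac1d\sum_rg_rh_r^{\mathsf T}-\mathbb Eg_1h_1^{\mathsf T}\Big\|\le Cst\sqrt{n/d}.$$

**Lemma A.6.** *(Chen et al., 2015). Let $\zeta_1,\dots,\zeta_n$ be jointly Gaussian centered vectors whose joint covariance is at most $s$ times its block-diagonal part. For nonnegative measurable $f_i$,*
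$$\mathbb E\prod_if_i(\zeta_i)\le\prod_i\big(\mathbb Ef_i(\zeta_i)^s\big)^{1/s}.$$

**Lemma A.7.** *(Stein's method, with the Hessian bound of Chatterjee & Meckes, 2008). Suppose a random vector $\Xi$ and a random matrix $\tau$ satisfy $\mathbb E[\Xi_\mu F(\Xi)]=\mathbb E\sum_\nu\tau_{\mu\nu}\partial_\nu F(\Xi)$ for every coordinate $\mu$ and every smooth Lipschitz $F$. Then $\Xi$ can be coupled to a standard Gaussian vector at expected distance at most $C\,\mathbb E\|\tau-I\|_F$, where $C$ is absolute.*

**Lemma A.8.** *(Grothendieck's inequality; see Guédon & Vershynin, 2016). Every real $n\times n$ matrix satisfies $\|M\|_G\le2n\|M\|_\square$.*

**Lemma A.9.** *(Spiked Wigner matrices; see Pizzo et al., 2013). Let $H^0$ be symmetric with zero diagonal, and suppose the entries of $\sqrt n\,H^0$ above the diagonal are i.i.d. with a fixed bounded law of mean zero and variance one. Then $\|H^0\|\to2$ in probability. For deterministic unit vectors $u$ and fixed $\lambda>1$, we also have $\lambda_{\max}(H^0+\lambda uu^{\mathsf T})\to\lambda+1/\lambda$ in probability.*
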